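\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\kl}{\operatorname{KL}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\almc}{\mathrm{ALMC}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\sqd}[1]{[\![#1]\!]}

\title{Annealed Langevin Monte Carlo without Stochastic Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Tao and Chen proved that annealed Langevin Monte Carlo samples from $\pi\propto\ee^{-V}$ on $\R^d$ to accuracy $\varepsilon^2$ in Kullback-Leibler divergence using $\Ot(d\beta^2\cA^2/\varepsilon^6)$ queries, where $V$ is $\beta$-smooth and $\cA$ is the Wasserstein action of the annealing curve. Their proof applies the Girsanov theorem to a diffusion whose drift is only known to be square integrable. We give a short proof of the same theorem, for the same algorithm, that replaces this diffusion by a Markov chain with three moves: transport, add Gaussian noise, and resample from the posterior. The error is then bounded by the chain rule and two standard facts about Gaussians. The proof uses no stochastic or partial differential equation, and it gives an explicit error bound valid for every step size.
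\end{abstract}

\section{Introduction}

Drawing samples from a density $\pi\propto\ee^{-V}$ on $\R^d$ is hard when $\pi$ has several modes, because a local method such as Langevin Monte Carlo (LMC) rarely moves between them. Annealed LMC starts instead from an easy distribution $\pi_0$ and lets its target follow a curve $(\pi_\theta)_{\theta\in[0,1]}$ that ends at $\pi$. The main theorem of \citet[Theorem 2]{guo2025} says that $\Ot(d\beta^2\cA^2/\varepsilon^6)$ queries suffice for accuracy $\varepsilon^2$ in Kullback-Leibler (KL) divergence, where $\cA$ is the action of the curve. It requires neither log-concavity nor isoperimetry of $\pi$.

Their plan, which we keep, is to compare the algorithm with a reference process that follows the curve exactly. The technical weight lies in their choice of this process. It is a diffusion with drift $\nabla\log\pi_{t/T}+v_t$, where $v_t$ is the minimal velocity field in the continuity equation. Finite action gives only an $L^2$ bound on $v_t$. One must nevertheless solve a stochastic differential equation (SDE) with this drift, identify its marginals, and justify the Girsanov formula for it. The well-posedness needed here is assumed in a footnote of \citet{guo2025}.

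A much simpler reference process does the same job. To pass from one distribution $\mu$ on the curve to the next one $\mu'$, move the sample along an optimal coupling, add Gaussian noise, and resample from the posterior under the prior $\mu'$. The result has law $\mu'$ by Bayes' rule. If we omit the transport and linearize $V$ in the posterior, what remains is a Langevin step. Each of these two changes has a KL cost that can be bounded in one line.

\paragraph{Contributions.}
\begin{itemize}[wide=0pt]
\item In Sec.~\ref{sec:ref}, we construct the reference chain and bound its displacement. A symmetry between noising and denoising makes any estimate of the score unnecessary.
\item In Sec.~\ref{sec:almc}, we deduce the theorem of \citet{guo2025} for their exponential integrator and all their annealing schedules. The error bound has explicit constants and needs no condition on the step size.
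\end{itemize}

\paragraph{Comparison of proofs.} Tab.~\ref{tab:comparison} shows what replaces each ingredient of the original argument. The only functional inequality we use is the log-Sobolev inequality (LSI) for a Gaussian. We add one step, a limit of scalar Riemann sums, which accounts for the variation of the schedule within an iteration.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of the $\Ot(d\beta^2\cA^2/\varepsilon^6)$ bound.}
\label{tab:comparison}
\medskip
\begin{tabular}{lll}
\hline
Task & \citet{guo2025} & This paper\\ \hline
Bring in the action & Minimal field in the continuity equation & Optimal couplings\\
Build the reference process & SDE with an $L^2$ drift & Three conditional draws\\
Identify its marginals & Fokker-Planck uniqueness & Bayes' rule\\
Compare with the algorithm & Girsanov theorem & Chain rule, Gaussian LSI\\
Bound the displacement & Second moment of the score & Sums of i.i.d.\ Gaussians\\
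Recover the update rule & It\^o's formula & Riemann sums\\
Absorb higher-order terms & Step size $O(1/(\beta d))$ & No condition imposed\\ \hline
\end{tabular}
\end{table}

\paragraph{Related works.}
\begin{enumerate}[wide=0pt]
\item \underline{Analyses of annealing.} The argument of \citet{guo2025} has been adapted to diffusion paths \citep{cordero2025}, preconditioned dynamics \citep{baldassari2026}, and underdamped dynamics \citep{nagler2026}. These works retain a reference SDE and the Girsanov theorem, as does every earlier proof of the complexity bound known to us. \citet{cattiaux2025} treat the construction of such diffusions through Nelson processes. \citet{habring2026} use entropy dissipation instead, but they bound the KL divergence in the other direction and assume an LSI along the curve.

\item \underline{Noising and denoising.} Adding Gaussian noise and resampling from the posterior is one iteration of the proximal sampler \citep{lee2021,chen2022}. That linearizing this posterior yields a Langevin proposal, with any Gaussian factor kept exact, was observed by \citet{titsias2018}. They use it to design Metropolis samplers, whereas we use it to analyze an unadjusted one.

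\item \underline{Other borrowed ideas.} Gaussian noise converts a Wasserstein bound into a KL bound; see \citet{bobkov2001}, and \citet{altschuler2024} for the use of shifted auxiliary processes in discrete time. Our displacement bound is a version of the forward-backward martingale decomposition of \citet{lyons1988}, which \citet{naor2006} applied to reversible Markov chains.
\end{enumerate}

\paragraph{Notations and definitions.} We write $\sqd{a,b}$ for the set of integers in $[a,b]$, $a\vee b$ for $\max(a,b)$, and $\|\cdot\|$ for the Euclidean norm. For a random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. A function $V\in C^2(\R^d)$ is $\beta$-smooth if $-\beta I\preceq\nabla^2V\preceq\beta I$. Distributions are identified with their densities. The symbol $O(\cdot)$ hides universal constants and $\Ot(\cdot)$ also hides logarithms. Bounds on numbers of queries are understood to be at least $1$.

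\section{Preliminaries}

\subsection{KL Divergence}

We use three textbook properties of $\kl(\mu\|\nu)=\E_\mu\log\frac{\dd\mu}{\dd\nu}$ \citep[see, e.g.,][]{dupuis1997}. It is jointly convex. It is jointly lower semicontinuous under weak convergence. Finally, it obeys the \textbf{chain rule}: the divergence between the laws of two finite random sequences is the sum of the divergences between the conditional laws of each term given its predecessors, averaged under the first law. In particular, this sum bounds the divergence between the laws of the last terms.

\subsection{Two Facts about Gaussians}

Since $\kl(\cN(z,\delta I)\|\cN(x,\delta I))=\|z-x\|^2/(2\delta)$, convexity gives, for any random vector $Z$ and any $x\in\R^d$,
\begin{equation}
\kl\big(\law(Z)*\cN(0,\delta I)\,\big\|\,\cN(x,\delta I)\big)\le\frac{\E\|Z-x\|^2}{2\delta}.
\label{eq:shift}
\end{equation}
The \textbf{Gaussian LSI} \citep{gross1975} states that for $q=\cN(m,sI)$ and any positive $C^1$ probability density $p$,
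\begin{equation}
\kl(p\|q)\le\frac s2\,\E_p\Big\|\nabla\log\frac pq\Big\|^2.
\label{eq:lsi}
\end{equation}

\subsection{Wasserstein Distance and Action}

For distributions with finite second moments, $W_2(\mu,\nu)$ is the minimum of $\|X-Z\|_{L^2}$ over couplings of $X\sim\mu$ and $Z\sim\nu$. The minimum is attained \citep[Theorem 4.1]{villani2009}. A curve $(\pi_\theta)_{\theta\in[0,1]}$ that is absolutely continuous (AC) for this metric has a \textbf{metric derivative} $|\dot\pi|_\theta=\lim_{u\to\theta}W_2(\pi_u,\pi_\theta)/|u-\theta|$ almost everywhere, and $W_2(\pi_a,\pi_b)\le\int_a^b|\dot\pi|_\theta\,\dd\theta$ \citep[Theorem 1.1.2]{ambrosio2008}.\footnote{\citet{guo2025} call a curve AC if $|\dot\pi|_\theta$ exists and is finite everywhere. With finite action, this gives the same inequality. Indeed, $\theta\mapsto W_2(\pi_a,\pi_\theta)$ is then continuous, with upper right Dini derivative bounded in modulus by $|\dot\pi|_\theta$, and a continuous function is recovered by integrating an everywhere finite, integrable Dini derivative \citep{hagood2006}.} Its \textbf{action} is $\cA=\int_0^1|\dot\pi|_\theta^2\,\dd\theta$. By Cauchy-Schwarz on each subinterval, for every $N\ge1$,
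\begin{equation}
\sum_{k=1}^NW_2^2(\pi_{(k-1)/N},\pi_{k/N})\le\frac{\cA}{N}.
\label{eq:action}
\end{equation}
The action enters our proof only through this inequality.

\section{Problem Setup}
\label{sec:setup}

We work in the setting of \citet{guo2025}. The annealing curve is
$$\pi_\theta\propto\exp\Big(-\eta(\theta)V-\frac{\lambda(\theta)}2\|\cdot\|^2\Big),\qquad\theta\in[0,1],$$
where $\eta$ and $\lambda$ are continuous and monotone, $\eta$ goes from $\eta_0\in[0,1]$ to $1$, and $\lambda$ goes from $\lambda_0>0$ to $0$. Thus $\pi_1=\pi$.

\begin{assumption}
\label{assu:curve}
The distributions $\pi_\theta$ have finite second moments and form an AC curve of action $\cA<\infty$.
\end{assumption}

\begin{assumption}
\label{assu:V}
$V$ is $\beta$-smooth and attains its minimum at a point $x_*$ with $\|x_*\|\le R$.
\end{assumption}

We may suppose $\cA>0$, since otherwise $\pi_0=\pi$. If $\eta_0=0$, then $\pi_0$ is Gaussian. If $\eta_0>0$, we take $\lambda_0\ge(d\vee2)\eta_0\beta$, for the sole purpose of making $\pi_0$ easy to sample (App.~\ref{app:init}).\footnote{This includes the choice $\lambda_0=d\eta_0\beta$ of \citet{guo2025} for all $d\ge2$. For $d=1$ their initial sampler also needs a larger $\lambda_0$, as its proposal has variance $1/(\lambda_0-\eta_0\beta)$.}

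Fix a total time $T>0$ and a number of iterations $M$, and let $h=T/M$. \textbf{Annealed LMC (ALMC)} draws $x_0\sim\pi_0$ and independent $\xi_1,\dots,\xi_M\sim\cN(0,I)$, and iterates
\begin{equation}
x_\ell=a_\ell\,x_{\ell-1}-H_\ell\nabla V(x_{\ell-1})+\sigma_\ell\,\xi_\ell,\qquad\ell\in\sqd{1,M}.
\label{eq:almc}
\end{equation}
With $E_\ell(t)=\exp\big(-\int_t^{\ell h}\lambda(s/T)\,\dd s\big)$, the coefficients are
\begin{equation}
a_\ell=E_\ell((\ell-1)h),\qquad
H_\ell=\int_{(\ell-1)h}^{\ell h}\eta(t/T)E_\ell(t)\,\dd t,\qquad
\sigma_\ell^2=2\int_{(\ell-1)h}^{\ell h}E_\ell(t)^2\,\dd t.
\label{eq:coef}
\end{equation}
This is Algorithm 1 of \citet{guo2025}, with the coefficients derived in their Appendix C.1 and the uniform grid chosen in their proof. We denote the law of $x_M$ by $\nu^\almc$.

\section{Analysis of the Reference Chain}
\label{sec:ref}

The schedule keeps moving during an iteration of ALMC. To follow it, we cut each iteration into $n$ substeps, which exist only in the analysis. Put
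$$N=Mn,\qquad\delta=h/n=T/N,\qquad\mu_k=\pi_{k/N},\qquad w_k=W_2(\mu_{k-1},\mu_k),$$
and write $\eta_k=\eta(k/N)$ and $\lambda_k=\lambda(k/N)$.

The \textbf{reference chain} starts at $X_0\sim\mu_0$. For $k\in\sqd{1,N}$ it makes three moves, each with fresh randomness.
\begin{enumerate}
\item \emph{Transport.} Given $X_{k-1}$, draw $Z_k$ so that $(X_{k-1},Z_k)$ is an optimal coupling of $\mu_{k-1}$ and $\mu_k$.
\item \emph{Noise.} Set $Y_k=Z_k+G_k$, where $G_k\sim\cN(0,\delta I)$.
\item \emph{Denoise.} Draw $X_k\sim p_k(\cdot\,|\,Y_k)$, where
\begin{equation}
p_k(x\,|\,y)\propto\exp\Big(-\eta_kV(x)-\frac{\lambda_k}2\|x\|^2-\frac{\|x-y\|^2}{2\delta}\Big).
\label{eq:p}
\end{equation}
\end{enumerate}
By Bayes' rule, $p_k$ is the conditional density of $Z_k$ given $Y_k$. Hence $(X_k,Y_k)$ has the same law as $(Z_k,Y_k)$. In particular $X_k\sim\mu_k$, so the construction can continue, and $X_N\sim\pi$. The same symmetry controls how far the chain travels.

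\begin{lemma}
\label{lem:move}
For $0\le j<k\le N$, we have $\|X_k-X_j\|_{L^2}\le\sum_{i=j+1}^kw_i+2\sqrt{d\delta(k-j)}$.
\end{lemma}

\begin{proof}
Let $G_i'=Y_i-X_i$ be the noise that is removed at substep $i$. Since $(X_i,G_i')$ has the law of $(Z_i,G_i)$, the vector $G_i'$ is $\cN(0,\delta I)$ and independent of $X_i$. All later variables are generated from $X_i$ and fresh randomness, so $G_i'$ is independent of $(G_{i+1}',\dots,G_N')$. Thus $(G_i')$, like $(G_i)$, is an i.i.d.\ $\cN(0,\delta I)$ sequence. Now apply the triangle inequality in $L^2$ to
$$X_k-X_j=\sum_{i=j+1}^k(Z_i-X_{i-1})+\sum_{i=j+1}^kG_i-\sum_{i=j+1}^kG_i'.$$
The terms of the first sum have norms $w_i$, and each of the other two sums has norm $\sqrt{d\delta(k-j)}$.
\end{proof}

\section{Analysis of Annealed Langevin Monte Carlo}
\label{sec:almc}

\subsection{The Algorithm as a Linearized Chain}

Let $B_\ell=\sqd{(\ell-1)n+1,\ell n}$ be the set of substeps in iteration $\ell$, and let $k_-=(\ell-1)n$ for $k\in B_\ell$. Replacing $V$ in \eqref{eq:p} by its tangent plane at a point $z$ gives
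\begin{equation}
q_k(x\,|\,y,z)\propto\exp\Big(-\eta_k\langle\nabla V(z),x\rangle-\frac{\lambda_k}2\|x\|^2-\frac{\|x-y\|^2}{2\delta}\Big).
\label{eq:q}
\end{equation}
This is the Gaussian $\cN\big(c_k(y-\delta\eta_k\nabla V(z)),\,c_k\delta I\big)$, where $c_k=(1+\delta\lambda_k)^{-1}\le1$. The \textbf{linearized chain} skips the transport and denoises with $q_k$:
$$\Xh_0\sim\pi_0,\qquad\Yh_k\sim\cN(\Xh_{k-1},\delta I),\qquad\Xh_k\sim q_k(\cdot\,|\,\Yh_k,\Xh_{k_-}).$$
Let $\nu_n$ be the law of $\Xh_N$.

\begin{lemma}
\label{lem:limit}
For fixed $T$ and $M$, $\nu_n$ converges weakly to $\nu^\almc$ as $n\to\infty$.
\end{lemma}

\begin{proof}
A substep sets $\Xh_k$ to $c_k(\Xh_{k-1}-\delta\eta_k\nabla V(\Xh_{k_-}))$ plus independent $\cN(0,\delta(c_k^2+c_k)I)$ noise. The gradient is the same throughout $B_\ell$. These $n$ substeps therefore compose to one update of the form \eqref{eq:almc}, with $(a_\ell,H_\ell,\sigma_\ell^2)$ replaced by
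$$\Big(e_{(\ell-1)n+1},\quad\delta\sum_{k\in B_\ell}\eta_ke_k,\quad\delta\sum_{k\in B_\ell}e_k(e_k+e_{k+1})\Big),\qquad\text{where }e_k=\prod_{i=k}^{\ell n}c_i,\quad e_{\ell n+1}=1.$$
Since $|\log c_i+\delta\lambda_i|\le\delta^2\lambda_0^2/2$, both $e_k$ and $e_{k+1}$ equal $E_\ell(k\delta)+o(1)$, uniformly over $k\in B_\ell$. By convergence of Riemann sums, the three coefficients tend to those in \eqref{eq:coef}. Run all these $M$-step recursions with the same $x_0,\xi_1,\dots,\xi_M$. As $\nabla V$ is continuous, their outputs converge pointwise to $x_M$.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{assu:curve} and~\ref{assu:V}, for all $T>0$ and $M\ge1$, with $h=T/M$,
\begin{equation}
\kl(\pi\|\nu^\almc)\le\frac{\cA}{2T}+\beta^2h^2\frac{\cA}{T}+4d\beta^2hT.
\label{eq:main}
\end{equation}
In particular, for any accuracy $0<\varepsilon\le\sqrt d$, the choice $T=\cA/\varepsilon^2$ and $M=\lceil10d\beta^2\cA^2/\varepsilon^6\rceil$ gives $\kl(\pi\|\nu^\almc)\le\varepsilon^2$. The expected number of queries to $V$ and $\nabla V$, including initialization, is
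$$M+O\big(\log(2+\beta R^2)\big)=\Ot\Big(\frac{d\beta^2\cA^2}{\varepsilon^6}\Big).$$
\end{theorem}

\begin{proof}
Apply the chain rule to $(X_0,Y_1,X_1,\dots,Y_N,X_N)$ and $(\Xh_0,\Yh_1,\Xh_1,\dots,\Yh_N,\Xh_N)$. The initial laws agree. The remaining terms are of two kinds.

\emph{Omitting the transport.} Given its predecessors, $Y_k$ has the conditional law of $Z_k$ convolved with $\cN(0,\delta I)$. At the same history, the linearized chain uses $\cN(X_{k-1},\delta I)$. By \eqref{eq:shift}, this term is at most $\E\|Z_k-X_{k-1}\|^2/(2\delta)=w_k^2/(2\delta)$.

\emph{Linearizing the potential.} Given its predecessors, $X_k$ has density $p_k(\cdot\,|\,Y_k)$. The linearized chain uses the Gaussian $q_k(\cdot\,|\,Y_k,X_{k_-})$, whose variance is at most $\delta$. Dividing \eqref{eq:p} by \eqref{eq:q} shows that $\nabla\log\frac{p_k}{q_k}(x)=-\eta_k(\nabla V(x)-\nabla V(X_{k_-}))$. By \eqref{eq:lsi}, smoothness and $\eta_k\le1$, this term is at most $\frac{\delta\beta^2}{2}\E\|X_k-X_{k_-}\|^2$.

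Since $X_N\sim\pi$, we obtain
$$\kl(\pi\|\nu_n)\le\frac1{2\delta}\sum_{k=1}^Nw_k^2+\frac{\delta\beta^2}2\sum_{k=1}^N\E\|X_k-X_{k_-}\|^2.$$
For each of the $n$ indices $k\in B_\ell$, Lem.~\ref{lem:move} and Cauchy-Schwarz give $\E\|X_k-X_{k_-}\|^2\le2n\sum_{i\in B_\ell}w_i^2+8dh$. Using $n\delta=h$ and $N\delta=T$,
$$\kl(\pi\|\nu_n)\le\Big(\frac12+\beta^2h^2\Big)\frac1\delta\sum_{k=1}^Nw_k^2+4d\beta^2hT.$$
By \eqref{eq:action}, $\frac1\delta\sum_kw_k^2\le\cA/T$. So every $\nu_n$ satisfies \eqref{eq:main}, and by Lem.~\ref{lem:limit} and lower semicontinuity, so does $\nu^\almc$.

For the stated $T$ and $M$, we have $\cA/T=\varepsilon^2$ and $d\beta^2hT=d\beta^2T^2/M\le\varepsilon^2/10$. As $h\le T$ and $\varepsilon^2\le d$, this also gives $\beta^2h^2\le1/10$. The right side of \eqref{eq:main} is therefore at most $(\frac12+\frac1{10}+\frac4{10})\varepsilon^2=\varepsilon^2$. Each iteration makes one query, and Lem.~\ref{lem:init} bounds the cost of drawing $x_0$.
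\end{proof}

The range $\varepsilon\le\sqrt d$ contains the usual range $\varepsilon\le1$, and it served only to ensure $\beta h=O(1)$. The original proof needs the stronger property $\beta h=O(1/d)$, so \eqref{eq:main} covers every regime in which that proof applies. The difference arises because the original proof bounds displacement through the score of $\pi_\theta$, whose second moment grows with $\lambda(\theta)$. Lem.~\ref{lem:move} does not involve the score, and $\lambda$ cancels in the ratio $p_k/q_k$.

The limit in $n$ is needed only to match the coefficients \eqref{eq:coef} exactly. For $n=1$, the linearized chain is itself an annealed LMC scheme,
$$x_\ell=c_\ell\big(x_{\ell-1}-h\eta_\ell\nabla V(x_{\ell-1})\big)+\sqrt{h(c_\ell^2+c_\ell)}\;\xi_\ell,\qquad c_\ell=(1+h\lambda_\ell)^{-1},$$
and the proof above establishes \eqref{eq:main} for it without Lem.~\ref{lem:limit}.

\section{Conclusions and Future Work}

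The complexity bound of \citet{guo2025} follows from viewing annealed LMC as an exact sampler with its transport omitted and its potential linearized. The first change costs at most $\cA/(2T)$, and the second is the discretization error. We lose a factor of two in the first term relative to the bound $\cA/(4T)$ that \citet[Theorem 1]{guo2025} obtain for the idealized diffusion, because only half of the injected noise is used to absorb the transport. This affects only the constant in the complexity. It would be interesting to find an equally direct reference chain for underdamped annealing, where the noise does not act on the position.

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2024)]{altschuler2024}
J.~M. Altschuler and S.~Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

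\bibitem[Baldassari et~al.(2026)]{baldassari2026}
L.~Baldassari, J.~Garnier, K.~S{\o}lna, and M.~V. de~Hoop. Dimension-free multimodal sampling via preconditioned annealed Langevin dynamics. arXiv:2602.01449, 2026.

\bibitem[Bobkov et~al.(2001)]{bobkov2001}
S.~G. Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton-Jacobi equations. \emph{J. Math. Pures Appl.}, 80:669--696, 2001.

\bibitem[Cattiaux et~al.(2025)]{cattiaux2025}
P.~Cattiaux, P.~Cordero-Encinar, and A.~Guillin. Diffusion annealed Langevin dynamics: a theoretical study. arXiv preprint, 2025.

\bibitem[Chen et~al.(2022)]{chen2022}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

\bibitem[Cordero-Encinar et~al.(2025)]{cordero2025}
P.~Cordero-Encinar, O.~D. Akyildiz, and A.~B. Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. arXiv:2502.09306, 2025.

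\bibitem[Dupuis and Ellis(1997)]{dupuis1997}
P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Gross(1975)]{gross1975}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem[Guo et~al.(2025)]{guo2025}
W.~Guo, M.~Tao, and Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. In \emph{ICLR}, 2025. arXiv:2407.16936.

\bibitem[Habring and Zach(2026)]{habring2026}
A.~Habring and M.~Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. In \emph{ICML}, 2026. arXiv:2601.22349.

\bibitem[Hagood and Thomson(2006)]{hagood2006}
J.~W. Hagood and B.~S. Thomson. Recovering a function from a Dini derivative. \emph{Amer. Math. Monthly}, 113:34--46, 2006.

\bibitem[Lee et~al.(2021)]{lee2021}
Y.~T. Lee, R.~Shen, and K.~Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.

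\bibitem[Liang and Chen(2023)]{liang2023}
J.~Liang and Y.~Chen. A proximal algorithm for sampling. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Lyons and Zheng(1988)]{lyons1988}
T.~J. Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.

\bibitem[Nagler et~al.(2026)]{nagler2026}
L.~Nagler, A.~Falk, and A.~Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446, 2026.

\bibitem[Naor et~al.(2006)]{naor2006}
A.~Naor, Y.~Peres, O.~Schramm, and S.~Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}, 134:165--197, 2006.

\bibitem[Titsias and Papaspiliopoulos(2018)]{titsias2018}
M.~K. Titsias and O.~Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. \emph{J. R. Stat. Soc. B}, 80:749--767, 2018.

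\bibitem[Villani(2009)]{villani2009}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\appendix

\section{Sampling from $\pi_0$}
\label{app:init}

We use the same rejection sampler as \citet{guo2025}, who follow \citet{liang2023}. Jensen's inequality shortens its analysis.

\begin{lemma}
\label{lem:init}
Under Assumption~\ref{assu:V}, suppose that $\eta_0=0$ or $\lambda_0\ge(d\vee2)\eta_0\beta$. Then an exact sample from $\pi_0$ can be drawn with $O(\log(2+\beta R^2))$ expected queries to $V$ and $\nabla V$.
\end{lemma}

\begin{proof}
If $\eta_0=0$, no query is needed. Otherwise, let $V_0=\eta_0V+\frac{\lambda_0}2\|\cdot\|^2$, $b=\eta_0\beta$ and $m=\lambda_0-b$. Then $mI\preceq\nabla^2V_0\preceq(m+2b)I$, and $m\ge\lambda_0/2\ge b\vee(bd/2)$.

The map $F=-\eta_0\nabla V/\lambda_0$ is $\frac12$-Lipschitz, and $\nabla V_0(z)=\lambda_0(z-F(z))$. The iterates $z_0=0$, $z_{j+1}=F(z_j)$ therefore satisfy
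$$\|\nabla V_0(z_j)\|=\lambda_0\|z_j-z_{j+1}\|\le2^{-j}\eta_0\|\nabla V(0)\|\le2^{-j}bR,$$
where we used $\nabla V(x_*)=0$. After $O(\log(2+\beta R^2))$ queries we reach a point $z$ at which $g=\nabla V_0(z)$ satisfies $\|g\|^2\le b$. By Taylor's theorem,
$$D(x):=V_0(x)-V_0(z)-\langle g,x-z\rangle-\frac m2\|x-z\|^2\in\big[0,\;b\|x-z\|^2\big].$$
Propose $X\sim\cN(z-g/m,I/m)$, whose density is proportional to $\ee^{-V_0+D}$, and accept it with probability $\ee^{-D(X)}$. An accepted proposal has law $\pi_0$. By Jensen's inequality, each trial succeeds with probability
$$\E\,\ee^{-D(X)}\ge\exp\big(-b\,\E\|X-z\|^2\big)=\exp\Big(-\frac{b\|g\|^2}{m^2}-\frac{bd}m\Big)\ge\ee^{-3}.$$
Thus at most $\ee^3$ trials are needed on average, each costing one query.
\end{proof}

\end{document}
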